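# Fixed-Kernel Discriminators Miss Only Entropy: A Transport Inequality for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Separation results between fixed-kernel and feature-learning probability metrics exhibit distributions that a kernel cannot tell apart. We show that when the target $\nu$ is log-concave and well conditioned, a generator can produce a separation of macroscopic size only by losing entropy. For every $\varepsilon>0$ there is an order $k$, independent of the dimension $d$, such that
$$\mathcal W_2^2(\mu,\nu)\le 2\big(H(\nu)-H(\mu)\big)+\varepsilon d$$
for every probability measure $\mu$ that shares the moments of $\nu$ up to order $k$. Here $H$ is the differential entropy. Nothing else is assumed about $\mu$, and the constant $2$ is optimal. For light-tailed $\mu$, moment matching can be replaced by inverse-polynomial closeness in the fixed-kernel ($\mathcal F_2$) integral probability metric. Consequently, kernel moment matching with an entropy term learns these targets to Wasserstein error $\sqrt{\varepsilon d}$ from polynomially many samples.

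## 1 Introduction

An implicit generative model is fitted by making its distribution $\mu$ indistinguishable from the data distribution $\nu$ for a class of discriminators. Generative moment matching networks (GMMN) use the unit ball of a fixed reproducing kernel Hilbert space (Li et al., 2015; Dziugaite et al., 2015). Adversarial networks learn the features of the discriminator.

Domingo-Enrich and Mroueh (2021) explain the better samples of the second approach by the weakness of kernel metrics. They build pairs of distributions whose feature-learning ($\mathcal F_1$) integral probability metric (IPM) is exponentially larger than their fixed-kernel ($\mathcal F_2$) IPM, and they ask for a general theory behind these examples. Such a theory should say what can still be wrong with a generator once a fixed kernel accepts it.

One defect is familiar: the generator may collapse onto a small set of samples (Arora et al., 2017). We prove that for well-conditioned log-concave targets, loss of entropy is the only possible defect at the scale $\sqrt d$ of typical distances between samples. The contributions are:

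(i) We prove Talagrand's transport inequality with the relative entropy replaced by a difference of entropies, for any generator that matches a dimension-independent number of moment orders (Theorem 1).

(ii) We bound the Wasserstein distance, and hence the IPM of every Lipschitz discriminator class, by the entropy difference and a polynomial multiple of the $\mathcal F_2$ IPM (Theorem 2). This gives a guarantee for entropy-regularized GMMN with polynomial sample size (Corollary 2).

(iii) We construct pairs showing that the constant is optimal, that the order of the moments must grow as $\varepsilon\to0$, and that the assumption on the target cannot be dropped (Proposition 2).

## 2 Related work

Domingo-Enrich (2022) extends the kernel separation to $\mathbb R^d$ and proves a depth separation for discriminators. In the opposite direction, Vayer and Gribonval (2021) bound Wasserstein distances by a power of a kernel metric when both densities are regular. Such powers deteriorate with the dimension, as they do for sliced distances (Niles-Weed and Shkrob, 2026).

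Maximizing entropy under moment constraints goes back to Jaynes (1957) and underlies generative models such as those of Loaiza-Ganem et al. (2017) and Bruna and Mallat (2018). Classical convergence results (Barron and Sheu, 1991) let the number of moments grow in fixed dimension. We are not aware of an earlier dimension-independent result for a nonparametric class of targets and unrestricted generators.

The inequality $\mathcal W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)$ is due to Talagrand (1996) for Gaussian $\nu$ and follows from Otto and Villani (2000) for strongly log-concave $\nu$. Our coupling follows the stochastic proof of Lehec (2013). It uses stochastic localization (Eldan, 2013) and the Lipschitz property of its flow (Mikulincer and Shenfeld, 2024).

We also need dimension-free polynomial approximation in $L^2$ of a strongly log-concave measure. This was announced by Bizeul and Klartag, and proofs appear in arXiv:2612.44755 and arXiv:2612.27425. Lemma 3 is a weak form of that result. We include its proof, which uses the monotonicity method of Klartag and Putterman (2021), and claim no novelty for it. Appell polynomials also appear in recent work on the KLS conjecture (Balasubramanian and Kasiviswanathan, 2026). Bounding a tensor contraction by orienting it as a product of operators is a device of Mingo and Speicher (2012).

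## 3 Framework

### 3.1 Notation

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|_{\rm op}$ for operator norms, and $\mathcal W_p$ for the $p$-Wasserstein distance. For $\mu$ with finite second moment, $H(\mu)$ is its differential entropy, equal to $-\infty$ if $\mu$ has no density. The Gaussian measure $\mathcal N(0,sI)$ is denoted by $\gamma_s$.

### 3.2 Targets, generators and discriminators

**Targets.** For $\kappa\ge1$, let $\mathcal L_\kappa$ be the set of centered probability measures on $\mathbb R^d$ with density $e^{-V}$ such that $V-|x|^2/2$ and $\kappa|x|^2/2-V$ are convex.

**Generators.** Theorem 1 allows any probability measure. For kernel metrics we use the convex set
$$\mathcal P_\kappa=\Big\{\mu:\int e^{|x|^2/4}d\mu\le e^{\kappa d}\Big\}.$$
It contains every measure supported in the ball of radius $2\sqrt{\kappa d}$. It also contains $\mathcal L_\kappa$, as one sees by integrating $\int e^{\langle\theta,x\rangle}d\nu\le e^{|\theta|^2/2}$ over $\theta\sim\gamma_{1/2}$.

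**Kernel regime.** We use the ReLU $\mathcal F_2$ IPM with bias of Domingo-Enrich and Mroueh (2021), with inputs rescaled to $\bar x=x/\sqrt d$:
$$d^2_{\mathcal F_2}(\mu,\nu)=\mathbb E_{\theta\sim{\rm Unif}(\mathbb S^d)}\Big(\int\langle\theta,(\bar x,1)\rangle_+\,d(\mu-\nu)(x)\Big)^2 .$$

**Feature-learning regime.** The IPM of any class of $1$-Lipschitz functions is at most $\mathcal W_1\le\mathcal W_2$. This covers the unit ball of $\mathcal F_1$ and spectrally normalized networks of any width and depth.

## 4 A transport inequality under moment matching

**Theorem 1.** *For all $\varepsilon>0$ and $\kappa\ge1$ there is $k=k(\varepsilon,\kappa)$ with the following property. Let $d\ge1$ and $\nu\in\mathcal L_\kappa$, and let $\mu$ be a probability measure on $\mathbb R^d$ with the same moments as $\nu$ up to order $k$. Then*
$$\mathcal W_2^2(\mu,\nu)\le2\big(H(\nu)-H(\mu)\big)+\varepsilon d. \tag{1}$$

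Thus $\nu$ maximizes entropy, up to $\varepsilon d/2$, among measures with its first $k$ moments, and every near-maximizer is close to $\nu$.

The theorem does not follow from Talagrand's inequality. We have
$$\mathrm{KL}(\mu\|\nu)=H(\nu)-H(\mu)+\int V\,d(\mu-\nu),$$
and the last term depends on $V$ in regions where $\nu$ has almost no mass. It can be of order $d$ when the moments agree to exponential precision (Proposition 2(b)). Inequality (1) tolerates such errors, because we prove the following stronger statement in Appendix C.

**Proposition 1.** *Let $\nu_n\in\mathcal L_\kappa$ and $\mu_n$ be probability measures on $\mathbb R^{d_n}$ such that, for all fixed $k$ and $A$,*
$$(2d_n)^A\max_{|\alpha|\le k}\Big|\int x^\alpha\,d(\mu_n-\nu_n)\Big|\longrightarrow0. \tag{2}$$
*Then $\limsup_n d_n^{-1}\big[\mathcal W_2^2(\mu_n,\nu_n)-2(H(\nu_n)-H(\mu_n))\big]\le0$.*

Theorem 1 follows, since counterexamples with $k=n$ would satisfy (2).

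The proof generates $\mu$ and $\nu$ by their denoising diffusions, driven by one Brownian motion. The denoiser of $\nu$ is close to a polynomial under $\nu$, and the entropy difference measures how far the denoiser of $\mu$ is from that polynomial under $\mu$. The difficulty is that the polynomial need not be Lipschitz, and on samples of $\mu$ it need not resemble the function it approximates. We therefore choose the approximants in an algebra of *tame* polynomials, whose products have dimension-free bounds. In this algebra, repeated squaring turns a bound on the operator norm of a Jacobian into a statement about moments, which can be transferred from $\nu$ to $\mu$.

## 5 Bounds of the Wasserstein distance by the $\mathcal F_2$ IPM

The results of this section are proved in Appendix D.

**Theorem 2.** *For all $\varepsilon>0$ and $\kappa\ge1$ there is $C=C(\varepsilon,\kappa)$ such that, for all $d\ge1$, $\nu\in\mathcal L_\kappa$ and $\mu\in\mathcal P_\kappa$,*
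$$\mathcal W_2^2(\mu,\nu)\le2\big(H(\nu)-H(\mu)\big)+\varepsilon d+(2d)^C\,d_{\mathcal F_2}(\mu,\nu).$$

**Corollary 1 (separation forces a loss of entropy).** *Let $\nu_d\in\mathcal L_\kappa$ and $\mu_d\in\mathcal P_\kappa$, with $d_{\mathcal F_2}(\mu_d,\nu_d)$ decaying faster than every power of $d$. If some $1$-Lipschitz discriminator has expectation gap at least $\eta\sqrt d$, then $H(\mu_d)\le H(\nu_d)-(\eta^2/2-o(1))d$.*

Adding entropy to the kernel loss therefore repairs it. Let $\hat\nu$ be the empirical measure of $m$ independent samples of $\nu$, set $\lambda=(2d)^C$, and define the convex functional
$$\mathcal J(\mu)=\lambda\,d_{\mathcal F_2}(\mu,\hat\nu)-2H(\mu).$$

**Corollary 2 (entropy-regularized GMMN).** *Let $\nu\in\mathcal L_\kappa$. If $\hat\mu\in\mathcal P_\kappa$ satisfies $\mathcal J(\hat\mu)\le\inf_{\mathcal P_\kappa}\mathcal J+\delta$, then*
$$\mathbb E\,\mathcal W_2^2(\hat\mu,\nu)\le\varepsilon d+\delta+2\lambda/\sqrt m .$$

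Without the entropy term the loss vanishes at $\hat\nu$, which stays at distance of order $\sqrt d$ from $\nu$ unless $m$ is exponential in $d$.

## 6 Sharpness of the results

The following pairs are constructed in Appendix E.

**Proposition 2.**

*(a) Theorem 1 fails if $2$ is replaced by a smaller constant, even for Gaussian $\nu$.*

*(b) For each $k$ there is $c>0$ such that, for large $d$, there are $\mu$ and $\nu=e^{-V}\in\mathcal L_2$ whose moments up to order $k$ differ by at most $e^{-cd}$, while $\int V\,d(\mu-\nu)\ge cd$.*

*(c) Necessarily $k(\varepsilon,2)\to\infty$ as $\varepsilon\to0$.*

*(d) There is $c>0$ such that, for large $d$, two Gaussian mixtures have equal finite entropies, equal moments up to order $cd$, and $\mathcal W_1$ distance at least $c\sqrt d$.*

## 7 Conclusions and discussion

For well-conditioned log-concave data, a fixed kernel and a single scalar, the entropy of the generator, control all Lipschitz discriminators at the scale $\sqrt d$. Differences confined to a few directions, like those of Domingo-Enrich and Mroueh (2021), fall within the term $\varepsilon d$ and are not excluded.

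The proof is by compactness and gives no explicit bound on $k(\varepsilon,\kappa)$ or $C(\varepsilon,\kappa)$. Corollary 2 is a statistical guarantee and does not provide an algorithm for minimizing $\mathcal J$. Finding the right dependence on $\varepsilon$, and treating log-concave targets without a curvature bound, remain open.

## Appendix A. Preliminaries on Gaussian noising and Appell polynomials

Fix $T\ge1$. All noising times lie in $[0,T]$, and constants never depend on $d$ or on the measures. Functions may take values in a Hilbert space. *Smooth* means $C^\infty$ with all derivatives of polynomial growth.

Let $X\sim\nu\in\mathcal L_\kappa$ and $Y_t=tX+B_t$, where $B$ is an independent Brownian motion. Let $\pi_t$ be the law of $Y_t$, and let $a_t(y)=\mathbb E[X\mid Y_t=y]$. We use four standard facts.

- The law of $X$ given $Y_t=y$ is proportional to $e^{\langle y,x\rangle-t|x|^2/2}d\nu$, so its Poincaré constant is at most $1/(1+t)$. Its cumulant tensor of order $m+1$ is $\nabla^ma_t(y)$. In particular $0\preceq\nabla a_t\preceq I/(1+t)$.
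- We have $\nabla\log\pi_t=a_t-y/t$. Hence $-\nabla^2\log\pi_t\succeq I/(t+t^2)$, and $\pi_t$ has Poincaré constant at most $t+t^2$.
- In the filtration $\mathfrak F_t$ of $Y$, we have $a_t(Y_t)=\mathbb E[X\mid\mathfrak F_t]$ and $dY_t=a_t(Y_t)dt+dW_t$, with $W$ a Brownian motion. This holds for any $X$ with finite second moment.
- For $s<t$, $Y_s=(s/t)Y_t+\sqrt{s(1-s/t)}\,Z$, with $Z\sim\gamma_1$ independent of $Y_t$.

Norms are normalized by the dimension: $\|\xi\|^2=\mathbb E|\xi|^2/d$. A function at time $t$ is evaluated at $Y_t$, and $\|h\|_r^2=\sum_{m\le r}\|\nabla^mh\|^2$.

**Appell tensors.** Let $Y$ have Poincaré constant at most $C_0$. Its Appell tensors are
$$A_m(y)=\nabla_\theta^m\big(e^{\langle\theta,y\rangle}/\mathbb Ee^{\langle\theta,Y\rangle}\big)\big|_{\theta=0}.$$
Every polynomial $f$ satisfies
$$f=\sum_m\frac1{m!}\langle\mathbb E\nabla^mf,A_m\rangle,\qquad \mathbb E|f|^2\le\sum_mC_0^m|\mathbb E\nabla^mf|^2. \tag{3}$$
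The identity holds because both sides have the same expected derivatives. The inequality is the Poincaré inequality, iterated.

If $\psi(\theta)=\log\mathbb Ee^{\langle\theta,Y\rangle}$, the generating function of $\mathbb E[A_l\otimes A_m]$ is $\exp(\psi(\theta+\theta')-\psi(\theta)-\psi(\theta'))$. Writing $K_q=\nabla^q\psi(0)$ for the cumulants, we get
$$\mathbb E[A_l\otimes A_m]=\sum_{\mathcal B}\ \bigotimes_{\beta\in\mathcal B}K_{|\beta|}. \tag{4}$$
Here $\mathcal B$ ranges over partitions of the $l+m$ indices in which every block meets both groups.

A *flattening* of a tensor is the operator obtained by declaring some indices inputs and the others outputs.

**Lemma 1.** *Every flattening of $K_q$ with at least one input and one output has operator norm at most $C(q,C_0)$.*

*Proof.* By (3), $\mathbb E\langle c,A_l\rangle^2\le C_0^l(l!)^2|c|^2$. So the left side of (4), as an operator from $l\ge1$ indices to $m\ge1$ indices, has bounded norm. The one-block partition contributes $K_{l+m}$. Every other term is a tensor product of flattenings of lower cumulants, and is bounded by induction. ∎

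Let $\Phi_{s,t}$ be the stochastic flow of $dY=a_t(Y)dt+dW$. For fixed $t>0$, let $(\Theta_u)_{u\ge0}$ be the flow of $dZ=\nabla\log\pi_t(Z)du+\sqrt2\,dW$, which preserves $\pi_t$.

**Lemma 2.** *For $m\ge1$, as operators from $(\mathbb R^d)^{\otimes m}$ to $\mathbb R^d$,*
$$\|\nabla\Phi_{s,t}\|_{\rm op}\le\frac{1+t}{1+s},\qquad\|\nabla^m\Phi_{s,t}\|_{\rm op}\le C(m,T),\qquad\|\nabla^m\Theta_u\|_{\rm op}\le C(m,t)e^{-u/(t+t^2)}.$$

*Proof.* The noise is additive. So for either flow $\Phi$, with drift $v$, the time derivative of $\nabla^m\Phi$ is $\nabla v\,\nabla^m\Phi$ plus terms $\nabla^lv\circ(\nabla^{m_1}\Phi\otimes\dots\otimes\nabla^{m_l}\Phi)$ with $l\ge2$, up to permutations of indices. Lemma 1, applied to the conditional law of $X$, bounds $\|\nabla^lv\|_{\rm op}$. The claims follow from Grönwall's inequality and induction on $m$. ∎

Set $Q_{s,t}h(y)=\mathbb Eh(\Phi_{s,t}(y))=\mathbb E[h(Y_t)\mid Y_s=y]$. The chain rule and Lemma 2 give
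$$\|\nabla Q_{s,t}h\|\le\tfrac{1+t}{1+s}\|\nabla h\|,\qquad\|Q_{s,t}h\|_r\le C(r,T)\|h\|_r, \tag{5}$$
$$\mathbb E\|h\circ\Theta_u\|_r^2\le C\|h\|_r^2,\qquad\mathbb E\|\nabla(h\circ\Theta_u)\|_r^2\le Ce^{-cu}\|h\|_{r+1}^2. \tag{6}$$
In (6), $\mathbb E$ averages over the noise of the flow, and the constants depend on $r$ and $t$.

For $0<s<t$ the adjoint is $Q_{s,t}^*g(y)=\mathbb Eg\big((s/t)y+\sqrt{s(1-s/t)}Z\big)$. Jensen's inequality and Gaussian integration by parts give
$$\|Q_{s,t}^*g\|_r\le\|g\|_r,\qquad\|Q_{s,t}^*g\|_r\le C(r,s,t)\|g\|. \tag{7}$$

For smooth $h$ and $h_s=Q_{s,t}h$, Itô's formula along $Y$ reads
$$dh_s=\nabla h_s\,dW,\qquad d\nabla h_s=-\nabla h_s\nabla a_s\,ds+\nabla^2h_s\,dW. \tag{8}$$
With $L=\Delta+\nabla\log\pi_t\cdot\nabla$, integration by parts and Bochner's formula give
$$\|\nabla h\|^2\le\|h\|\|Lh\|,\qquad\|Lh\|^2=\|\nabla^2h\|^2+\langle\nabla h\,(I/t-\nabla a_t),\nabla h\rangle. \tag{9}$$

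**Lemma 3.** *Let $0<s<t$ and $P_s=Q_{s,t}^*Q_{s,t}$. Let $\Pi_k$ be the orthogonal projection in $L^2(\pi_t)$ onto polynomials of degree at most $k$, and let $\rho^2=\frac{s(1+t)}{t(1+s)}<1$. For smooth $F$,*
$$\|F-P_sF\|\le C(T)\sqrt{t-s}\,\|\nabla F\|,\qquad\|F-\Pi_kF\|\le C(T)\sqrt{t-s}\,\|\nabla F\|+\rho^{k+1}\|F\|.$$

*Proof.* We may take $F$ scalar. Since $0\preceq P_s\preceq I$, (8) gives
$$\|F-P_sF\|^2\le\|F\|^2-\|Q_{s,t}F\|^2=\int_s^t\|\nabla Q_{v,t}F\|^2dv.$$
Together with (5), this proves the first claim.

Let $h=F-\Pi_kF$ and $u(s)=\|h_s\|^2$. By (8) and (9), $u'=\|\nabla h_s\|^2$ and
$$u''\ge\frac{(u')^2}{u}-\Big(\frac1s+\frac1{1+s}\Big)u'.$$
Hence $\omega(s)=s(1+s)u'/u$ is nondecreasing where $u>0$.

After rescaling, $Y_s$ is $\sqrt\lambda\,Y_t+Z$ with $\lambda=s/(t(t-s))$. Its density relative to $\gamma_1$ is at least $e^{-\lambda\mathbb E|Y_t|^2/2}$ by Jensen's inequality. Integrating the product of two Gaussian likelihood ratios gives, for an independent copy $Y_t'$,
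$$d\cdot u(s)\le e^{\lambda\mathbb E|Y_t|^2/2}\,\mathbb E\big[h(Y_t)h(Y_t')e^{\lambda\langle Y_t,Y_t'\rangle}\big].$$
The Taylor coefficients of the last expectation vanish up to order $k$. So $u(s)=O(s^{k+1})$ as $s\to0$, with $d$ fixed.

If $\omega(s_0)<k+1$, monotonicity would give $u(s)\ge u(s_0)(s/s_0)^{\omega(s_0)}$ for $s<s_0$, a contradiction. So $\omega\ge k+1$, and integrating yields $\|Q_{s,t}h\|\le\rho^{k+1}\|h\|$. The second claim now follows from
$$\|h\|^2=\langle h,F-P_sF\rangle+\langle Q_{s,t}h,Q_{s,t}F\rangle. \qquad∎$$

## Appendix B. Tame polynomials

From now on all objects, including Hilbert spaces, depend on the index $n$ of Proposition 1, which we suppress. Times do not depend on $n$. "Bounded" and $O(\cdot)$ mean uniformly in $n$. We fix a free ultrafilter, and $\|\cdot\|$, $\|\cdot\|_r$, $\langle\cdot,\cdot\rangle$ denote limits along it. The estimates of Appendix A pass to these limits.

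Let $M(y):\mathcal U\to\mathcal V$ be an operator-valued polynomial. Write
$$\nabla^{i,o}M(y):\ \mathcal U\otimes(\mathbb R^d)^{\otimes i}\to\mathcal V\otimes(\mathbb R^d)^{\otimes o}$$
for its derivative of order $i+o$, with $i$ of the new indices as inputs and $o$ as outputs.

**Definition.** Fix $t>0$ and take expectations under $\pi_t$.

- $M$ is a *tame multiplier* if its degree is bounded and $\|\mathbb E\nabla^{i,o}M\|_{\rm op}=O(1)$ for all $i,o\ge0$.
- A *tame matrix* is a tame multiplier with $\mathcal U=\mathbb R^d$.
- A $\mathcal V$-valued polynomial $f$ is a *tame vector* if $|\mathbb Ef|=O(\sqrt d)$ and $\nabla f$ is a tame matrix.

We write $\mathcal T_t$ and $\mathcal M_t$ for the closures in $\|\cdot\|$ of the tame vectors and the tame matrices.

The function $y$ is a tame vector. Applying a bounded constant operator to the values preserves tameness. If $f$ is a tame vector, then by symmetry of derivatives $\nabla f$ is also a tame vector, with values in $\mathcal V\otimes\mathbb R^d$.

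**Lemma 4.** *Tame multipliers are closed under adjoints, products and the maps $\nabla^{i,o}$. Tame vectors and tame matrices have finite $\|\cdot\|_r$ for every $r$.*

*Proof.* Adjoints and derivatives are immediate. Applying (3) to $(\nabla^{i,o}M)u$, for a constant unit vector $u$, gives
$$\sup_{|u|=1}\mathbb E|(\nabla^{i,o}M)u|^2=O(1). \tag{10}$$
The same holds for the adjoint, and after tensoring with an identity.

By Leibniz's rule, $\nabla^{i,o}(M'M)$ is a bounded sum of products $S'S$. Up to permutations of indices, $S$ is a derivative of $M$ tensored with an identity, and likewise for $S'$. Now
$$|\langle v,\mathbb E[S'S]u\rangle|^2\le\mathbb E|S'^\top v|^2\,\mathbb E|Su|^2=O(1)$$
for unit $u,v$. The last claim follows by summing (10) over a basis of $\mathbb R^d$, together with the Poincaré inequality for vectors. ∎

**Lemma 5.** *For every tame multiplier $M$ there are $r$ and $C$ such that $\|Mh\|\le C\|h\|_r$ for all smooth $h$.*

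*Proof.* Since $M^\top M$ is tame, it suffices to prove $|\langle g,Mh\rangle|\le C\|g\|_l\|h\|_l$ for tame $M$ of degree at most $l$. We do this for each $n$, with $C$ independent of $n$, by induction on $l$. The case $l=0$ is trivial.

The Langevin flow gives the covariance identity
$$\mathrm{Cov}_{\pi_t}(\varphi,\varphi')=\int_0^\infty\mathbb E\big[\nabla\varphi\cdot\nabla(\varphi'\circ\Theta_u)\big]du.$$
Apply it to each monomial of $M$. With $g_u=g\circ\Theta_u$ and $h_u=h\circ\Theta_u$,
$$\langle g,Mh\rangle=\langle g,(\mathbb EM)h\rangle+\int_0^\infty\mathbb E\big[\langle\nabla g_u,(\nabla^{0,1}M)h_u\rangle+\langle g_u,(\nabla^{1,0}M)\nabla h_u\rangle\big]du.$$
Use the induction hypothesis for each realization of the noise, then Cauchy–Schwarz and (6). The integrand is at most $Ce^{-cu/2}\|g\|_l\|h\|_l$. ∎

**Lemma 6.** *Let $0<s<t$, and let $\mathcal C$ stand for either $\mathcal T$ or $\mathcal M$.*

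*(a) $Q_{s,t}\mathcal C_t\subset\mathcal C_s$.*

*(b) If $F\in\mathcal C_t$, then $P_sF\to F$ as $s\uparrow t$. For every $r$, $P_sF$ is a limit of tame polynomials in $\|\cdot\|_r$.*

*(c) If $F\in\mathcal T_t$ is smooth and $\|F\|_r<\infty$ with $r\ge2$, there are tame vectors $f_l$ with $\|f_l-F\|_1\to0$ and $\sup_l\|f_l\|_r<\infty$.*

*Proof.* (a) Let $A_m^t$ be the Appell tensors of $\pi_t$. Fix $k$ and define
$$\Gamma_tF=\sum_{m\le k}\frac1{m!}\big\langle\mathbb E[F\otimes A^t_m],A^t_m\big\rangle.$$

*Step 1: $\Gamma_t$ preserves tameness.* Let $f$ be tame. By (3) and (4), $\mathbb E[f\otimes A_m^t]$ is a bounded sum of contractions of a tensor $\mathbb E\nabla^lf$ with cumulants. Each cumulant has at least one index contracted with $\mathbb E\nabla^lf$ and at least one free index.

Split the $m$ free indices into inputs and outputs. If a cumulant has a free input, apply it first, as an operator from its free inputs to its other indices. Its contracted indices then become inputs of $\mathbb E\nabla^lf$. Apply every other cumulant last, as an operator from its contracted indices to its free ones. Up to identity factors, this writes the contraction as a product of flattenings.

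The cumulant factors are bounded by Lemma 1, and the factor $\mathbb E\nabla^lf$ by tameness. For vectors only splittings with a free input are required. Then $\mathbb E\nabla^lf$ also receives an input, so tameness applies. Finally, $\mathbb E\Gamma_tf=\mathbb Ef$.

*Step 2: $\Gamma_t$ is well conditioned.* It is self-adjoint, it vanishes on the kernel of $\Pi_k$, and $\Gamma_t\preceq C\Pi_k$ by (3). Let $g$ have degree at most $k$. Integration by parts in $B_t$ gives $|\mathbb E\nabla^mg|^2\le m!\,t^{-m}\mathbb E|g|^2$. Also, by (3),
$$\mathbb E|g|^2=\sum_m\frac1{m!}\big\langle\mathbb E\nabla^mg,\mathbb E[g\otimes A_m^t]\big\rangle.$$
Cauchy–Schwarz now gives $\Gamma_t\succeq c\Pi_k$. The constants $c,C$ depend only on $k$ and $t$. Therefore
$$\Pi_kF=C^{-1}\sum_{i\ge0}(I-\Gamma_t/C)^i\,\Gamma_tF,$$
with geometric convergence uniform in $n$. If $\|F\|<\infty$ and $\Gamma_tF$ is tame, Step 1 shows that $\Pi_kF\in\mathcal C_t$.

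*Step 3.* The generating function gives $Q_{s,t}^*A_m^s=(s/t)^mA_m^t$. Thus, for $f$ tame at time $t$,
$$\mathbb E[Q_{s,t}f\otimes A^s_m]=(s/t)^m\,\mathbb E[f\otimes A^t_m].$$
So $\Gamma_sQ_{s,t}f$ is tame by Step 1, and $\Pi_kQ_{s,t}f\in\mathcal C_s$ by Step 2. By (5) and Lemma 3 at time $s$, these projections converge to $Q_{s,t}f$ as $k\to\infty$. Since $Q_{s,t}$ is a contraction, (a) follows.

(b) The convergence holds for tame $F$ by Lemma 3, and in general by density. By (a), $Q_{s,t}F$ is a limit of tame polynomials $g$. Each $Q_{s,t}^*g$ is tame, because its expected derivatives are $(s/t)^m\mathbb E\nabla^mg$. These converge to $P_sF$ in $\|\cdot\|_r$ by (7).

(c) By (5) and (7), $\|P_sF\|_r\le C\|F\|_r$ uniformly in $s$. So (b) gives tame $f_l\to F$ in $\|\cdot\|$ that are bounded in $\|\cdot\|_r$. Their gradients converge by (9). ∎

**The flow as a vector-valued function.** Drive $\Phi$ by an auxiliary Brownian motion $W'$. Let $\mathcal V_t$ be the space of square-integrable $\mathbb R^d$-valued functions of the increments of $W'$ on $[t,T]$. Define
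$$\Psi_t(y)=\Phi_{t,T}(y)/T\in\mathcal V_t.$$
By Lemma 2, pointwise in $y$,
$$\|\nabla\Psi_t\|_{\rm op}\le\Lambda_t:=\frac{1+T}{T(1+t)},\qquad|\nabla^m\Psi_t|\le C(m,T)\sqrt d\quad(m\ge1).$$

For a step $\tau\le1$, put $F=\Psi_{t+\tau}$, $G=Q_{t,t+\tau}F$ and $J=\nabla G$. Then $\|J\|_{\rm op}\le\Lambda_t$. Let $\Delta$ denote increments over $[t,t+\tau]$, and define $R$ by
$$\Psi_t(y)=F(\Phi_{t,t+\tau}(y))=G(y)+J(y)\Delta W'+R(y). \tag{11}$$

Write $J_s=\nabla Q_{s,t+\tau}F$, evaluated at $\Phi_{t,s}(y)$. By (8), $R=\int_t^{t+\tau}(J_s-J)\,dW'_s$, and
$$\mathbb E|J_s-J|^2\le C\tau d,\qquad|\mathbb EJ_s-J|\le C\tau\sqrt d, \tag{12}$$
with $C=C(T)$. Thus $R$ has mean zero in the noise on $[t,t+\tau]$ and $\|R\|\le C\tau$. Its projection onto linear functions of $\Delta W'$ has norm at most $C\tau^{3/2}$.

**Lemma 7.** *For $0<t<T$, we have $a_t\in\mathcal T_t$ and $\Psi_t\in\mathcal T_t$.*

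*Proof.* The first claim follows from $Q_{t,T}y=y+(T-t)a_t$ and Lemma 6(a).

Let $\mathcal Eh=Q_{t,t+\tau}h+(\nabla Q_{t,t+\tau}h)\Delta W'$. By (5) and Lemma 6(a,c), $\mathcal E$ maps tame vectors at time $t+\tau$ into $\mathcal T_t$. By (8) and (5),
$$\|h\|^2-\|Q_{t,t+\tau}h\|^2\ge\tau(1+\tau)^{-2}\|\nabla Q_{t,t+\tau}h\|^2,$$
so $\|\mathcal Eh\|\le(1+\tau)\|h\|$.

Let $b_t\le C$ be the distance from $\Psi_t$ to $\mathcal T_t$. For tame $f$, (11) gives $\Psi_t-\mathcal Ef=\mathcal E(F-f)+R$. The properties of $R$ then imply
$$b_t^2\le(1+\tau)^2b_{t+\tau}^2+C\tau^{3/2}.$$
Since $\Psi_T=y/T$, we have $b_T=0$. Iterating on a grid from $T$ down to $t$ gives $b_t^2\le C\sqrt\tau$, and we let $\tau\to0$. ∎

## Appendix C. Proofs of Section 4

Assume (2). Construct $Y^\mu$, $a^\mu$, $\mathfrak F_t$ and $W$ from $X\sim\mu$ as in Appendix A. Let $Y^\nu$ solve $dY^\nu=a_t(Y^\nu)dt+dW$ with the same $W$ and $Y^\nu_0=0$. Then $Y^\nu_t\sim\pi_t$. Subscripts $\mu$ and $\nu$ on norms indicate the law of $X$ in the model $Y_t=tX+B_t$.

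By (3), tame vectors and matrices have monomial coefficients of norm $(2d)^{O(1)}$. This property survives products, evaluation at $tX+B_t$, and integration over Gaussian increments. For any polynomial $q$ obtained in this way, (2) gives
$$\|q\|_\mu=\|q\|_\nu. \tag{13}$$

Fix $0<t<T$ and drop the subscript from $a_t$ and $a_t^\mu$. For a tame matrix $b$, define
$$N(b)^2=\|b(X-a)\|_\nu^2-\|b(X-a^\mu)\|_\mu^2,$$
and set $e_t=N(I)$. For a tame vector $p$, apply (13) to $b(X-p)$ and use Pythagoras' theorem under both measures. This gives
$$\|b(a^\mu-p)\|_\mu^2=N(b)^2+\|b(a-p)\|_\nu^2. \tag{14}$$
The next lemma transfers operator norm bounds from $\nu$ to $\mu$.

**Lemma 8.** *For finitely many tame matrices $b$, there are tame vectors $p_l$ with $\|b(a-p_l)\|_\nu\to0$ for all of them. Moreover, $N$ extends to a Hilbert seminorm on $\mathcal M_t$ with $N\le\|\cdot\|_\nu$. If $J\in\mathcal M_t$ and $\|J(y)\|_{\rm op}\le\Lambda$ for all $y$, then*
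$$N(J)\le\Lambda e_t.$$

*Proof.* By Lemmas 4 and 5, $\|bh\|^2\le\|h\|\|b^\top bh\|\le C\|h\|\|h\|_r$ for some $r$. All norms $\|a\|_r$ are finite by Lemma 1. So Lemmas 7 and 6(c) provide the $p_l$.

By (14), $N(b)=\lim_l\|b(a^\mu-p_l)\|_\mu$. Hence $N$ is a Hilbert seminorm. Including $I$, $b$, $b'$, $b+b'$ and $b^\top b'$ in the finite family shows that its inner product satisfies
$$\langle b,b'\rangle_N=\lim_l\big\langle a^\mu-p_l,\,b^\top b'(a^\mu-p_l)\big\rangle_\mu\le e_t\,N(b^\top b'). \tag{15}$$
Under $\nu$, the conditional covariance of $X$ is at most $I$. So $N(b)\le\|b\|_\nu$, and $N$ extends by continuity.

Let $\eta>0$ and choose a tame matrix $j_1$ with $\|j_1-J\|\le\eta$. Then $\|J^\top j_1-J^\top J\|\le\Lambda\eta$. Since $P_s$ is a Markov operator, $h=P_sJ-J$ has operator norm at most $2\Lambda$. Therefore
$$\|h^\top j_1\|^2\le\|hh^\top\|\,\|j_1^\top j_1\|\le2\Lambda\|h\|\,\|j_1^\top j_1\|.$$
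By Lemmas 4 and 6(b), we can fix $s$ so that $\|h\|\le\eta$ and $\|h^\top j_1\|\le\eta$.

Next use Lemma 6(b), and apply Lemma 5 column by column with $M=j_1^\top$. This gives a tame matrix $j_2$ with $\|j_2-P_sJ\|\le\eta$ and $\|(j_2-P_sJ)^\top j_1\|\le\eta$.

As $\eta\to0$, we have $j_1\to J$, $j_2\to J$ and $j_2^\top j_1\to J^\top J$. Thus $J^\top J\in\mathcal M_t$, and (15) yields
$$N(J)^2\le e_t\,N(J^\top J).$$
Iterate this with $J_0=J$ and $J_{m+1}=J_m^\top J_m$. Since $N(J_m)\le\|J_m\|\le\Lambda^{2^m}$, we obtain $N(J)\le e_t^{1-2^{-m}}\Lambda$. Let $m\to\infty$. ∎

For $0<t\le T$, define
$$D_t=\lim\big\|f(Y^\mu_t)-\Psi_t(Y_t^\nu)\big\|,$$
where $f$ ranges over tame vectors tending to $\Psi_t$ in $\|\cdot\|_\nu$. The limit exists by Lemma 7 and (13). Below, $C$ depends only on $T$. Note that $D_t\le C$ and $e_t\le1$.

**Lemma 9.** *For $0<t<t+\tau\le T$ with $\tau\le1$,*
$$D_{t+\tau}^2\le(D_t+\tau\Lambda_te_t)^2+C\tau^{3/2}.$$

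*Proof.* Use the notation of (11). By Lemmas 7 and 6, choose tame vectors $f\to F$ and $g\to G$ with $j=\nabla g\to J$. Then choose a tame $p\to a$ with $j(p-a)\to0$, by Lemma 8. These approximations hold under $\nu$. Their errors tend to zero with $\tau$ fixed, and we omit them from the inequalities.

By (14) and Lemma 8,
$$\|j(a^\mu-p)\|_\mu\le\Lambda_te_t. \tag{16}$$
Set $\alpha=\|g(Y_t^\mu)-G(Y_t^\nu)\|$ and $\beta=\|j(Y_t^\mu)-J(Y_t^\nu)\|$. Both are at most $C$.

*Step 1: a lower bound on $D_t$.* By (11), $R\in\mathcal T_t$. Approximate it by a tame vector $q$. After projecting its values, we may assume that $q$ has mean zero in the noise on $[t,t+\tau]$. Then $g+j\Delta W'+q$ is a tame approximant of $\Psi_t$, and $\|q\|_\mu\le C\tau$. By orthogonality,
$$\alpha\le D_t,\qquad\alpha^2+\tau\beta^2\le D_t^2+C\tau^{3/2}. \tag{17}$$

*Step 2: two polynomial remainders.* In the model $Y_t=tX+B_t$, define
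$$\zeta=f(Y_{t+\tau})-g(Y_t)-j(Y_t)\big(\Delta Y-\tau p(Y_t)\big).$$
Let $\bar\zeta$ be its average over $\Delta B$, which is a polynomial in $(X,Y_t)$.

Under $\nu$, $\zeta$ converges to $F(Y_{t+\tau})-G-J(\Delta Y-\tau a)$. This uses $j(p-a)\to0$ and the fact that $\Delta Y-\tau a$ is conditionally centered with covariance at most $(\tau+\tau^2)I$. By (11), the limit equals $R-J\int_t^{t+\tau}(a_s-a_t)ds$, which has norm at most $C\tau$.

Similarly, under $\nu$, $\bar\zeta$ converges to
$$(F*\gamma_\tau)(Y_t+\tau X)-G-\tau J(X-a).$$
This has mean zero given $Y_t$. The Poincaré inequality for the conditional law of $X$, Jensen's inequality and (12) bound its norm by
$$\tau\|\nabla F(Y_{t+\tau})-J(Y_t)\|\le C\tau^{3/2}.$$
By (13), we conclude that $\|\zeta\|_\mu\le C\tau$ and $\|\bar\zeta\|_\mu\le C\tau^{3/2}$.

*Step 3: an upper bound on $D_{t+\tau}$.* Under $\mu$,
$$f(Y^\mu_{t+\tau})=g+\tau j(a_t^\mu-p)+j\Delta W+j\int_t^{t+\tau}(a_s^\mu-a_t^\mu)\,ds+\zeta.$$
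The integral term has mean zero given $\mathfrak F_t$. Its norm is at most
$$\tau\|j(X-a^\mu_t)\|_\mu\le\tau\|j(X-p)\|_\mu=\tau\|j(X-p)\|_\nu\le C\tau.$$
Also, $\mathbb E[\zeta\mid\mathfrak F_t]=\mathbb E[\bar\zeta\mid\mathfrak F_t]$ has norm at most $C\tau^{3/2}$.

Subtract the expansion (11) of $F(Y^\nu_{t+\tau})$, driven by $W$ on $[t,t+\tau]$. Split the difference into its conditional mean given $\mathfrak F_t$ and the orthogonal remainder. With (16), this gives
$$D_{t+\tau}^2\le(\alpha+\tau\Lambda_te_t+C\tau^{3/2})^2+(\sqrt\tau\beta+C\tau)^2.$$
Expanding and using (17) proves the lemma. ∎

**Proof of Proposition 1.** Take $\tau=T/m$ and $t_i=i\tau$. Comparing $\Psi_\tau$ with its mean, using (13) and the Poincaré inequality for $\pi_\tau$, gives $D_\tau\le C\sqrt\tau$.

If $x_{i+1}^2\le(x_i+b_i)^2+c_i$ for nonnegative numbers, induction gives $x_m\le\sum_ib_i+(x_1^2+\sum_ic_i)^{1/2}$. So Lemma 9 and Cauchy–Schwarz yield
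$$D_T\le\Big(\sum_{i=1}^{m-1}\tau\Lambda_{t_i}^2\Big)^{1/2}\Big(\sum_{i=1}^{m-1}\tau e_{t_i}^2\Big)^{1/2}+C\tau^{1/4}.$$
The first sum is at most $\int_0^T\Lambda_t^2\,dt=1+1/T$.

For the second, let $\mathrm{mmse}_\mu(t)=\mathbb E|X-a^\mu_t(Y^\mu_t)|^2$, and define $\mathrm{mmse}_\nu$ likewise. Then $e_t^2$ is the limit of $(\mathrm{mmse}_\nu(t)-\mathrm{mmse}_\mu(t))/d$. Both functions are nonincreasing and at most $(1+o(1))d$. Their Riemann sums are therefore within $O(\tau d)$ of their integrals. The identity of Guo, Shamai and Verdú (2005) states that
$$\tfrac12\int_0^T\mathrm{mmse}_\mu(t)\,dt=H(\mu*\gamma_{1/T})-H(\gamma_{1/T})$$
for any $\mu$ with finite second moment. Letting $\tau\to0$, we get
$$D_T^2\le2\Big(1+\frac1T\Big)\lim\frac{H(\nu*\gamma_{1/T})-H(\mu*\gamma_{1/T})}{d}. \tag{18}$$

Let $w=\lim\mathcal W_2(\mu,\nu)/\sqrt d\le2$ and $\delta=\lim(H(\nu)-H(\mu))/d$. Since $D_T=\|Y^\mu_T-Y^\nu_T\|/T$, we have $w\le D_T+2/\sqrt T$.

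The Fisher information of $\nu$ is $\int\Delta V\,d\nu\le\kappa d$, and it decreases under Gaussian convolution. De Bruijn's identity then gives $H(\nu*\gamma_{1/T})\le H(\nu)+\kappa d/(2T)$. Also $H(\mu*\gamma_{1/T})\ge H(\mu)$. So (18) implies
$$D_T^2\le(1+1/T)(2\delta+\kappa/T).$$
Letting $T\to\infty$ gives $w^2\le2\delta$. This holds along every free ultrafilter, which proves the proposition. ∎

## Appendix D. Proofs of Section 5

**Lemma 10.** *If $\mu_n,\nu_n\in\mathcal P_\kappa$ and $d_{\mathcal F_2}(\mu_n,\nu_n)\le(2d_n)^{-n}$, then (2) holds.*

*Proof.* Let $(g,b)$ be standard Gaussian in $\mathbb R^d\times\mathbb R$, and let $U(g,b)=\int(\langle g,\bar x\rangle+b)_+\,d(\mu-\nu)$. By homogeneity, $\mathbb EU^2=(d+1)d_{\mathcal F_2}^2$.

Fix a multi-index $\alpha$ with $|\alpha|=m$, and put $R^2=n\log(2d)$. Let $\varphi(u)=u^m\chi(u/R)$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Since $\varphi(u)=\int\varphi''(-b)(u+b)_+\,db$, Cauchy–Schwarz in $b$ gives
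$$\Big(\mathbb E_g\Big[\int\varphi(\langle g,\bar x\rangle)\,d(\mu-\nu)\Big]^2\Big)^{1/2}\le C_mR^{m+1}e^{R^2/4}(\mathbb EU^2)^{1/2}\le C_mR^{m+1}(2d)^{1-3n/4}.$$

Under either measure, $\mathbb P(|\bar x|>r)\le e^{d(\kappa-r^2/4)}$. So every moment of $\langle g,\bar x\rangle$ is bounded independently of $d$. Taking $r=n^{1/4}$ shows that, for large $n$,
$$\mathbb P\big(|\langle g,\bar x\rangle|>R/2\big)\le2e^{-R^2/(8r^2)}+e^{d(\kappa-r^2/4)}\le3(2d)^{-\sqrt n/8}.$$

The Hermite polynomial $\mathrm{He}_\alpha$ satisfies $\mathbb E_g[\mathrm{He}_\alpha(g)\langle g,\bar x\rangle^m]=m!\,\bar x^\alpha$. Replace $u^m$ by $\varphi(u)$ in this identity and apply Cauchy–Schwarz to both parts. We obtain
$$\Big|\int\bar x^\alpha d(\mu-\nu)\Big|\le C_{m,\kappa}\big(R^{m+1}(2d)^{1-3n/4}+(2d)^{-\sqrt n/16}\big),$$
which implies (2). ∎

**Proof of Theorem 2.** By Lemma 10 and Proposition 1, there is $n_0(\varepsilon,\kappa)$ such that (1) holds whenever $d_{\mathcal F_2}\le(2d)^{-n_0}$.

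For the remaining pairs, note that $\int|x|^2d\mu\le4\kappa d$ by Jensen's inequality. The density of $\nu$ is at most $(\kappa/2\pi)^{d/2}$. Hence $\mathcal W_2^2-2(H(\nu)-H(\mu))\le C_\kappa d$. When $d_{\mathcal F_2}>(2d)^{-n_0}$, this is at most $(2d)^Cd_{\mathcal F_2}$ for $C$ large enough. ∎

**Proof of Corollaries 1 and 2.** For Corollary 1, use $\mathcal W_2\ge\eta\sqrt d$ in Theorem 2, and let $d\to\infty$ and then $\varepsilon\to0$.

For Corollary 2, Theorem 2 and the triangle inequality give
$$\mathcal W_2^2(\hat\mu,\nu)\le\mathcal J(\hat\mu)-\mathcal J(\nu)+2\lambda\,d_{\mathcal F_2}(\hat\nu,\nu)+\varepsilon d.$$
Since $\nu\in\mathcal P_\kappa$, we have $\mathcal J(\hat\mu)-\mathcal J(\nu)\le\delta$. Finally,
$$\mathbb E\,d_{\mathcal F_2}^2(\hat\nu,\nu)\le m^{-1}\,\mathbb E_{\theta,\,x\sim\nu}\langle\theta,(\bar x,1)\rangle^2\le1/m. \qquad∎$$

## Appendix E. Proofs of Section 6

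We may assume $k\ge4$.

(a) Fix $s\in(0,1)$. By Tchakaloff's theorem, some random vector $Z$ with at most $(d+1)^k$ values has the moments of $\gamma_s$ up to order $k$. Let $\mu$ be the law of $Z+\sqrt{1-s}\,Z'$, with $Z'\sim\gamma_1$ independent, and let $\nu=\gamma_1$. Their moments agree up to order $k$, and
$$H(\nu)-H(\mu)\le-\tfrac d2\log(1-s).$$

Couple these vectors arbitrarily with $G\sim\gamma_1$. Then $\mathbb E\langle G,Z'\rangle\le d$. The Gaussian maximal inequality over the directions of the values of $Z$ gives $\mathbb E\langle G,Z\rangle=O(\sqrt{kd\log d})$. Hence
$$\mathcal W_2^2(\mu,\nu)\ge2d(1-\sqrt{1-s})-o(d)\ge sd-o(d).$$
Theorem 1 with a constant $c\in(0,2)$ would give $s\le-\frac c2\log(1-s)+\varepsilon$ for all $s$ and $\varepsilon$. This fails for small $s$ and sufficiently small $\varepsilon$.

(b) Take $\mu$ as in (a), with $s=1/2$. Let $S$ be the symmetric convex set of points $x$ with $|\langle x,z\rangle|\le|z|\sqrt d/4$ for every value $z$ of $Z$. Then $\gamma_1(S^c)\le2(d+1)^ke^{-d/32}$. Put
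$$V=\tfrac12|x|^2+\tfrac12\mathrm{dist}(x,S)^2+\text{const}.$$
The resulting $\nu$ lies in $\mathcal L_2$. Its moments up to order $k$ are exponentially close to those of $\gamma_1$, and $\int\mathrm{dist}(x,S)^2d\nu$ is exponentially small.

The fourth moments of $Z$ show that $|Z|^2/d\to1/2$ in probability. So $\mathrm{dist}(x,S)\ge0.4\sqrt d$ with $\mu$-probability tending to one, which proves the claim.

(c) In dimension one, let $\rho=(1+\eta\varphi)\gamma_{2/3}$. Here $\varphi\ne0$ is smooth, compactly supported, and orthogonal in $L^2(\gamma_{2/3})$ to polynomials of degree at most $k$. For small $\eta$, $\nu=\rho^{\otimes d}$ lies in $\mathcal L_2$. The Gaussian $\mu=\gamma_{2/3}^{\otimes d}$ has the same moments up to order $k$ and larger entropy. But $\mathcal W_2^2(\mu,\nu)=d\,\mathcal W_2^2(\rho,\gamma_{2/3})$, so (1) fails for small $\varepsilon$.

(d) By the Gilbert–Varshamov bound, there are $c_0>0$ and a linear code in $\mathbb F_2^d$ of dimension at most $d/2$ whose dual distance exceeds $c_0d$. Decreasing $c_0$ if necessary, a volume count gives a coset at Hamming distance at least $c_0d$ from the code.

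Embed both in $\{\pm1\}^d$ and convolve their uniform measures with $\gamma_{c_0/4}$. The two mixtures have the same moments up to order $c_0d$. They have the same entropy, since they differ by sign changes of coordinates. Their $\mathcal W_1$ distance is at least $2\sqrt{c_0d}-\sqrt{c_0d}$. ∎
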